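\documentclass[a4paper,12pt,leqno]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Consistent Beliefs and Almost Proper Common Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By a theorem of \citet{Morris1991,Morris1994}, the absence of acceptable bets in a finite type space amounts to a common prior with full support. \citet{HP2025} carried this over to infinite type spaces by replacing the prior with a condition on weak* closures of cones, called strong consistency of beliefs. They argued that no description resembling a common prior should be expected.

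We give such a description when beliefs are countably additive. It uses \emph{almost proper} common priors: $\sigma$-finite common priors of a finite group of players that can be exhausted by events of finite mass which are nearly common knowledge. There are three results. (1) In every measurable type space, a type gains from no acceptable bet within a group if and only if it is obtained from an almost proper common prior of the group by conditioning on an event of positive mass. (2) In a standard Borel type space, a probability prior of a player gains from no such bet if and only if it is a mixture of distributions, each absolutely continuous with respect to an almost proper common prior. Mixtures cannot be avoided. (3) Strong consistency forces discrete beliefs about whatever another player knows. When each player knows the event that she is of a given type, strong consistency is equivalent to the existence of a single common prior, not necessarily $\sigma$-finite, that gives every type positive finite mass and meets a boundary condition.

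\bigskip

\textit{Keywords:} Type space, Common prior, Improper prior, Strong consistency of beliefs, Acceptable bet
\end{abstract}

\section{Introduction}

Two kinds of object have been proposed as the epistemic counterpart of the absence of betting. In finite type spaces the object is a prior. A common prior exists exactly when there is no \emph{agreeable bet}, a bet from which every type expects to gain \citep{Morris1994,Samet1998,Feinberg2000}. A common prior giving every type positive probability exists exactly when there is no \emph{acceptable bet}, a bet from which no type expects to lose and some type expects to gain \citep{Morris1991,Morris1994}.

In infinite type spaces, versions of the first equivalence survive under compactness \citep{Feinberg2000,Heifetz2006} or with finitely additive priors \citep{HP2022}. For acceptable bets, however, the prior has been replaced by a limiting condition. \citet{LehrerSamet2014} treat countable spaces by means of approximate common priors whose errors vanish faster than the probability of a given state. \citet[Theorem 7]{HP2025} treat arbitrary measurable spaces. They show that there is no acceptable bet if and only if each type lies in the weak* closure of a certain cone built from the other types, and they call this \emph{strong consistency of beliefs}. They also exhibit two type spaces with the same unique common probability prior, only one of which is strongly consistent. From this they conclude that strong consistency cannot be read as the existence of a shared prior.

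It is natural to try priors of infinite mass. \citet{Hellman2014} did so for agreeable bets in countable spaces, and found that the mere existence of an improper common prior does not decide whether there is a bet. We work with a narrower class. A common prior is \emph{almost proper} (Definition \ref{def:ap}) if each player can exhaust the state space by events of finite mass in her knowledge $\sigma$-field, in such a way that the mass on which the events of two players differ tends to zero. Throughout, beliefs are countably additive, and bets are bounded and involve finitely many players, as in the main theorem of \citet{HP2025}.

Our first result (Theorem \ref{thm:type}) holds in every measurable type space. Given a finite group of players and a type of one of them, either that type gains from an acceptable bet within the group, or it has positive mass under an almost proper common prior of the group. This strengthens the theorem of \citet{HP2025} under the same hypotheses: membership in a weak* closure is upgraded to an exact, countably additive common prior. The statement is also local. It identifies the types that can gain even when the space as a whole is not strongly consistent.

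With a continuum of types, the more relevant question is whether a non-negligible set of types can gain. Our second result (Theorem \ref{thm:prior}) answers it for standard Borel state spaces. A probability prior of a player gains from no acceptable bet if and only if it is a mixture of distributions that are absolutely continuous with respect to almost proper common priors. Example \ref{ex:walk} shows that one common prior may not be enough. As a consequence, in a standard Borel space a group has no almost proper common prior exactly when, for every reference probability, it has an acceptable bet that is agreeable almost everywhere (Corollary \ref{cor:agree}). No compactness or continuity is assumed.

Our third result describes the strongly consistent spaces themselves. In such a space, any random variable known to one player has a discrete distribution under every belief of every other player (Proposition \ref{prop:discrete}). Suppose also that each player knows the event that she is of a given type, as she does when the $\sigma$-field of events is countably generated. Then strong consistency is equivalent to the existence of one measure that gives every type of every player positive finite mass, yields all beliefs by Bayes' rule, and satisfies a boundary condition (Theorem \ref{thm:single}). The set of players may be infinite, and the measure need not be $\sigma$-finite. This measure tells the two examples of \citet{HP2025} apart.

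Several ingredients have precedents. The separation step (Lemma \ref{lem:sep}) follows \citet{Samet1998} and is a measurable counterpart of the approximation in \citet{LehrerSamet2014}. Almost properness is a condition of F{\o}lner type. It is akin to the approximability by proper priors that \citet{HeathSudderth1989} use for coherent inference, and we extract it by the level-set argument of \citet{Namioka1964}. The proof of Theorem \ref{thm:prior} borrows from \citet{JonesSchmidt1987} the idea of assembling almost invariant functions into sequences whose tails agree. The cycle condition in the proof of Theorem \ref{thm:single} is familiar from finite spaces \citep{RodriguesNeto2009}. The main new step is the passage from approximate to exact common priors in uncountable spaces.

\subsection{Outline of the Paper}

Section \ref{sec:main} sets out the model, defines almost proper common priors, and proves the three results in the order above. Section \ref{sec:ex} contains examples and Section \ref{sec:conc} concludes. Appendix \ref{app:not} records notation and elementary facts about priors. Appendices \ref{app:sep} and \ref{app:lim} prove the two lemmas on which the theorems rest.

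\section{Main results}\label{sec:main}

The model is that of \citet{HP2025}, which goes back to \citet{HeifetzSamet1998}.

\begin{definition}
A \emph{type space} consists of a nonempty set $N$ of players, a measurable space $(\Omega,\A)$, and for each $j\in N$ a knowledge $\sigma$-field $\M_j\subseteq\A$ and a function $t_j\colon\Omega\times\A\to[0,1]$ such that
\begin{enumerate}
\item $t_j(\omega,\cdot)$ is a countably additive probability for every $\omega\in\Omega$,
\item $t_j(\cdot,A)$ is $\M_j$-measurable for every $A\in\A$,
\item $t_j(\omega,F)=1$ whenever $\omega\in F\in\M_j$.
\end{enumerate}
The measures $t_j(\omega,\cdot)$ are the \emph{types} of player $j$.
\end{definition}

We write $E_jf(\omega)=\int f\dd t_j(\omega,\cdot)$. A \emph{group} is a nonempty finite set of players.

\begin{definition}
A \emph{bet} in a group $I$ is a family $f=(f_j)_{j\in I}$ of bounded $\A$-measurable functions with $\sum_{j\in I}f_j=0$. It is \emph{weakly acceptable} if $E_jf_j(\omega)\ge0$ for all $j\in I$ and $\omega\in\Omega$. It is \emph{acceptable} if, in addition, at least one of these inequalities is strict.
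\end{definition}

By Theorem 7 of \citet{HP2025}, beliefs are \emph{strongly consistent} if and only if no group has an acceptable bet. We use the term in this sense, so none of our proofs depends on that theorem.

\begin{definition}\label{def:ap}
A measure $\mu\colon\A\to[0,\infty]$ is a \emph{prior} of player $j$ if
\[
\mu(A)=\int t_j(\cdot,A)\dd\mu\qquad\text{for all }A\in\A .
\]
A nonzero measure $\mu$ is an \emph{almost proper common prior} of a group $I$ if it is a prior of every $j\in I$ and there are events $F_j^n\in\M_j$, for $j\in I$ and $n\in\N$, such that for all $j,k\in I$,
\[
F_j^n\uparrow\Omega,\qquad \mu(F_j^n)<\infty,\qquad \lim_{n\to\infty}\mu(F_j^n\triangle F_k^n)=0 .
\]
\end{definition}

Two comments are in order. First, $t_j(\cdot,A\cap F)=1_F\,t_j(\cdot,A)$ for $F\in\M_j$, so for probability measures this is the usual notion of a prior. Each type of a player is a prior of hers. Second, every common probability prior is almost proper, with $F_j^n=\Omega$. In general the definition says that $\mu$ can be truncated to finite mass in a way on which the players nearly agree. The disagreement must be small in absolute terms, and not merely relative to $\mu(F_j^n)$. This is enough for the usual no-betting argument.

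\begin{lemma}\label{lem:nobet}
Let $\mu$ be an almost proper common prior of $I$ and let $f$ be a weakly acceptable bet in $I$. Then $E_jf_j=0$ $\mu$-almost everywhere for every $j\in I$.
\end{lemma}

\begin{proof}
Fix $i\in I$. Since $\mu$ is a prior of each $j\in I$ and $\sum_jf_j=0$,
\[
\sum_{j\in I}\int_{F_j^n}E_jf_j\dd\mu
=\sum_{j\in I}\int f_j\,(1_{F_j^n}-1_{F_i^n})\dd\mu
\le\sum_{j\in I}\|f_j\|_\infty\,\mu(F_j^n\triangle F_i^n).
\]
The right side tends to $0$. The left side is non-negative and increases to $\sum_j\int E_jf_j\dd\mu$.
\end{proof}

The first theorem says that almost proper common priors are the only obstacle to a type's gaining from a bet.

\begin{theorem}\label{thm:type}
In an arbitrary type space, let $I$ be a group, $i\in I$ and $\omega^*\in\Omega$. Exactly one of the following holds:
\begin{itemize}
\item There are an almost proper common prior $\mu$ of $I$ and an event $B\in\M_i$ with $0<\mu(B)<\infty$ such that $t_i(\omega^*,\cdot)=\mu(\cdot\mid B)$.
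\item There is an acceptable bet $f$ in $I$ with $E_if_i(\omega^*)>0$.
\end{itemize}
In particular, beliefs are strongly consistent if and only if the first statement holds for all $I$, $i$ and $\omega^*$.
\end{theorem}

\begin{proof}
Put $s=t_i(\omega^*,\cdot)$. If the first statement holds then $s\ll\mu$. Lemma \ref{lem:nobet} then gives $E_if_i(\omega^*)=\int E_if_i\dd s=0$ for every weakly acceptable bet $f$ in $I$, so the second statement fails.

Suppose that the second statement fails. By Lemma \ref{lem:sep} there are finite priors $q_j^n$ of the players $j\in I$ with $q_i^n\ge s$ and $\|q_j^n-q_i^n\|\to0$ in total variation. By Lemma \ref{lem:priors}(b),
\[
q_i^n=h_ns+1_{D_n}q_i^n ,
\]
where $h_n$ is $\M_i$-measurable, $D_n\in\M_i$ and $s(D_n)=0$. As $s(\{h_n=h_n(\omega^*)\})=1$, we have $h_ns=c_ns$ with $c_n=h_n(\omega^*)$.

Let $B=\Omega\setminus\bigcup_nD_n\in\M_i$. Then $s(B)=1$ and $1_Bq_i^n=c_ns$, and so $c_n\ge1$. The priors $q_j^n/c_n$ therefore satisfy the hypotheses of Lemma \ref{lem:limit} with $\beta=s$. That lemma provides an almost proper common prior $\mu$ of $I$ with $1_B\mu=s$.
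\end{proof}

We next replace the type by an arbitrary probability prior $p$ of player $i$. For a weakly acceptable bet, $\int f_i\dd p=\int E_if_i\dd p$ is positive exactly when player $i$ expects a gain on a set of positive $p$-probability. The proof above used that $h_n$ is constant almost everywhere, which is no longer true. We shall cut $p$ into pieces on which the corresponding densities, suitably normalised, converge.

\begin{theorem}\label{thm:prior}
Suppose that $(\Omega,\A)$ is a standard Borel space. Let $I$ be a group, $i\in I$, and $p$ a probability prior of $i$. Exactly one of the following holds:
\begin{itemize}
\item There are a probability measure $\lambda$ and a probability kernel $(p_z)$ with $p=\int p_z\,\lambda(\mathrm{d}z)$ such that, for $\lambda$-almost every $z$, $p_z\ll\mu_z$ for some almost proper common prior $\mu_z$ of $I$.
\item There is an acceptable bet $f$ in $I$ with $\int f_i\dd p>0$.
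\end{itemize}
In the first case one can take $(p_z)$ to be the conditional distributions of $p$ given an $\M_i$-measurable signal $Z$, with $e^{-2}p_z\le 1_{\{Z=z\}}\mu_z\le e^2p_z$ for $\lambda$-almost every $z$.
\end{theorem}

\begin{proof}
If the first statement holds and $f$ is weakly acceptable, then by Lemma \ref{lem:nobet}
\[
\int f_i\dd p=\int E_if_i\dd p=\iint E_if_i\dd p_z\,\lambda(\mathrm{d}z)=0 .
\]

Suppose now that the second statement fails. Sums over $j$ run over $I$. Lemma \ref{lem:sep} gives finite priors $q_j^0\le q_j^1\le\cdots$ of each $j\in I$, with $q_i^0=p$ and
\[
\sum_j\|q_j^n-q_i^n\|\le2^{-n^2}\qquad(n\ge1).
\]
By Lemma \ref{lem:priors}(b), $q_j^n=r_j^nq_j^{n+1}$ for some $\M_j$-measurable $r_j^n\colon\Omega\to[0,1]$. From the identity $(r_i^n-r_j^n)q_i^{n+1}=(q_i^n-q_j^n)+r_j^n(q_j^{n+1}-q_i^{n+1})$ we get
\begin{equation}\label{eq:ratios}
\sum_j\int|r_i^n-r_j^n|\dd q_i^{n+1}\le2^{1-n^2}\qquad(n\ge1).
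\end{equation}

\medskip
\emph{Step 1: signals on which the players nearly agree.}
For $\theta\in[0,1)$ and $r\in[0,1]$ let $\phi_{n,\theta}(r)=\lfloor\theta-2^n\log r\rfloor$, with $\phi_{n,\theta}(0)=\infty$. If $r>0$, the set of $\theta$ with $\phi_{n,\theta}(r)\ne\phi_{n,\theta}(r')$ has Lebesgue measure $\min\{1,2^n|\log(r'/r)|\}$. Since $\min\{1,|\log a|\}\le2|1-a|$ for $a\ge0$, it follows that for all $r,r'\in[0,1]$,
\[
r\cdot\mathrm{Leb}\{\theta\colon\phi_{n,\theta}(r)\ne\phi_{n,\theta}(r')\}\le2^{n+1}|r-r'| .
\]
Put $r=r_i^n(\omega)$ and $r'=r_j^n(\omega)$, integrate with respect to $q_i^{n+1}$, and sum over $j$. By \eqref{eq:ratios} and Fubini's theorem, for each $n\ge1$ there is $\theta_n$ such that the $\M_j$-measurable functions $Z_j^n=\phi_{n,\theta_n}(r_j^n)$ satisfy
\[
\sum_jq_i^n(Z_j^n\ne Z_i^n)\le2^{n+2-n^2}.
\]
Define $Z_j^0$ in the same way with $\theta_0=0$. Let $Y_j^n=(Z_j^n,Z_j^{n+1},\dots)$, a map into $\mathcal Y=(\N\cup\{\infty\})^{\N}$. As $q_i^n\le q_i^l$ for $l\ge n$,
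\begin{equation}\label{eq:tails}
\sum_jq_i^n(Y_j^n\ne Y_i^n)\le\sum_{l\ge n}2^{l+2-l^2}\le2^{n+3-n^2}\qquad(n\ge1).
\end{equation}

The signal in the theorem is $Z=Y_i^0$. Let $\lambda$ be its law under $p$, let $(p_z)$ be the conditional distributions of $p$ given $Z$, and put $B_z=\{Z=z\}$. Since $p\le q_i^l$ and $q_i^l(r_i^l=0)=0$ for every $l$, the measure $\lambda$ is concentrated on $\N^\N$. Put
\[
R_n=\prod_{l<n}r_i^l,\qquad \rho_n(z)=\exp\Big(-\sum_{l<n}2^{-l}z_l\Big),
\]
so that $p=R_nq_i^n$. For $z\in\N^\N$ we have $|\log r_i^l+2^{-l}z_l|\le2^{-l}$ on $B_z$. Hence, for some function $\psi_z$ on $B_z$,
\begin{equation}\label{eq:psi}
\rho_n(z)/R_n\to\psi_z\ \text{ uniformly on }B_z,\qquad e^{-2}\le\psi_z\le e^2 .
\end{equation}
The number $\rho_n(z)$ depends only on $x=(z_0,\dots,z_{n-1})$. Since $1-e^{-a}\ge a/2$ on $[0,1]$,
\begin{equation}\label{eq:rho}
\sum_{x\in\N^n}\rho_n(x)=\prod_{l<n}\big(1-e^{-2^{-l}}\big)^{-1}\le2^{n(n+1)/2}.
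\end{equation}

\medskip
\emph{Step 2: conditioning on the tails.}
Fix $n\ge1$, and let $\lambda_n$ be the sum over $j$ of the images of $q_j^n$ under $Y_j^n$. Let $(q_j^{n,y})_{y\in\mathcal Y}$ be the disintegration of $q_j^n$ along $Y_j^n$ with respect to $\lambda_n$ (see Appendix \ref{app:not}). For a Borel set $H\subseteq\mathcal Y$ the event $F=\{Y_j^n\in H\}$ belongs to $\M_j$. So for $A\in\A$,
\[
\int_Hq_j^{n,y}(A)\,\lambda_n(\mathrm{d}y)=q_j^n(A\cap F)=\int_Ft_j(\cdot,A)\dd q_j^n
=\int_H\int t_j(\cdot,A)\dd q_j^{n,y}\,\lambda_n(\mathrm{d}y).
\]
Letting $A$ run through a countable field generating $\A$, we see that $q_j^{n,y}$ is a prior of $j$ for $\lambda_n$-almost every $y$.

Let $e_n(y)=\sum_j\|q_j^{n,y}-q_i^{n,y}\|$. The measure $Q_j=\lambda_n(\mathrm{d}y)\,q_j^{n,y}(\mathrm{d}\omega)$ on $\mathcal Y\times\Omega$ is the image of $q_j^n$ under $\omega\mapsto(Y_j^n(\omega),\omega)$. Comparing both $Q_j$ and $Q_i$ with the image of $q_i^n$ under this map gives
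\[
\|Q_j-Q_i\|\le\|q_j^n-q_i^n\|+2q_i^n(Y_j^n\ne Y_i^n).
\]
By \eqref{eq:tails} and inequality \eqref{eq:kernel} of Appendix \ref{app:not},
\begin{equation}\label{eq:error}
\int e_n\dd\lambda_n\le\sum_j\|Q_j-Q_i\|\le2^{n+5-n^2}.
\end{equation}

\medskip
\emph{Step 3: normalisation.}
Write $z=(x,y)$ with $x\in\N^n$ and $y\in\mathcal Y$, and let $X^n=(Z_i^0,\dots,Z_i^{n-1})$. Put
\[
\pi_n^z=1_{\{X^n=x\}}R_n\,q_i^{n,y},\qquad\kappa_n(z)=\pi_n^z(\Omega).
\]
Since $p=R_nq_i^n$,
\[
p(A\cap\{X^n=x,\ Y_i^n\in H\})=\int_H\pi_n^{(x,y)}(A)\,\lambda_n(\mathrm{d}y).
\]
Thus $\lambda$ has density $\kappa_n$ with respect to the product of counting measure on $\N^n$ and $\lambda_n$. In particular, whatever holds for $\lambda_n$-almost every $y$ holds for $\lambda$-almost every $z=(x,y)$. Also, for $\lambda$-almost every $z$ we have $\kappa_n(z)>0$ and, by uniqueness of disintegrations, $p_z=\pi_n^z/\kappa_n(z)$.

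Consequently, for $\lambda$-almost every $z$ and all $n\ge1$, the measure
\[
\tilde q_j^{\,n,z}=\frac{\rho_n(z)}{\kappa_n(z)}\,q_j^{n,y}
\]
is a finite prior of $j$. As $q_i^{n,y}$ is concentrated on $\{Y_i^n=y\}$, we have $\pi_n^z=1_{B_z}R_nq_i^{n,y}$. So \eqref{eq:psi} gives
\[
1_{B_z}\tilde q_i^{\,n,z}=\frac{\rho_n(z)}{R_n}\,p_z\longrightarrow\psi_zp_z\quad\text{in total variation.}
\]
Finally, by \eqref{eq:rho} and \eqref{eq:error},
\[
\int\sum_j\|\tilde q_j^{\,n,z}-\tilde q_i^{\,n,z}\|\,\lambda(\mathrm{d}z)
\le\sum_{x\in\N^n}\rho_n(x)\int e_n\dd\lambda_n\le2^{5+(3n-n^2)/2}.
\]
The right side is summable in $n$, so the integrand tends to $0$ for $\lambda$-almost every $z$. For almost every $z$, then, Lemma \ref{lem:limit} yields an almost proper common prior $\mu_z$ of $I$ with $1_{B_z}\mu_z=\psi_zp_z$.
\end{proof}

In words, if $p$ gains from no acceptable bet, then conditionally on some information that player $i$ holds, $p$ is equivalent to the restriction of an almost proper common prior. We also obtain a betting test for the bare existence of such a prior.

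\begin{corollary}\label{cor:agree}
Suppose that $(\Omega,\A)$ is a standard Borel space and let $I$ be a group. Exactly one of the following holds:
\begin{itemize}
\item $I$ has an almost proper common prior.
\item For every probability measure $m$ on $\A$ there is an acceptable bet $f$ in $I$ such that $E_jf_j>0$ $m$-almost everywhere for all $j\in I$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\mu$ is an almost proper common prior, then by Lemma \ref{lem:nobet} the second statement fails for any probability $m\ll\mu$.

Suppose there is no such prior, and fix $m$ and $j\in I$. Countably many weakly acceptable bets can be added with small positive weights, and the set on which $j$ gains from the sum is the union of the sets on which she gains from the summands. Hence some weakly acceptable bet $f$ maximises $m(E_jf_j>0)$. Let $F=\{E_jf_j=0\}$.

If $m(F)>0$, then $p=\int t_j(\omega,\cdot)\,m(\mathrm{d}\omega\mid F)$ is a probability prior of $j$. By Theorem \ref{thm:prior} there is an acceptable bet $f'$ with $\int_FE_jf'_j\dd m=m(F)\int f'_j\dd p>0$. Then $f+f'$ contradicts maximality. So $m(F)=0$. It remains to add up the bets obtained for the different $j\in I$.
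\end{proof}

We return to arbitrary measurable spaces and to strong consistency, which asks that no type at all can gain. This turns out to be very restrictive. Let
\[
\mathcal N_j=\{A\in\A\colon t_j(\omega,A)=0\text{ for all }\omega\in\Omega\}.
\]

\begin{proposition}\label{prop:discrete}
Suppose that beliefs are strongly consistent, and let $i\ne j$ be players. Then $\mathcal N_i=\mathcal N_j$, and every $\M_j$-measurable function $V\colon\Omega\to\R$ has a purely atomic distribution under every type of $i$.
\end{proposition}

\begin{proof}
If $A\in\mathcal N_j\setminus\mathcal N_i$, then $f_i=1_A$, $f_j=-1_A$ is an acceptable bet. By symmetry $\mathcal N_i=\mathcal N_j$.

Let $D=\{\omega\colon t_i(\omega,\{V=V(\omega)\})=0\}$. This is an event, because
\[
t_i(\omega,\{V=V(\omega)\})=\lim_{n\to\infty}\sum_J1_J(V(\omega))\,t_i(\omega,\{V\in J\}),
\]
where $J$ runs through the half-open dyadic intervals of length $2^{-n}$. For $v\in\R$, the set $D\cap\{V=v\}$ is the intersection of $\{V=v\}$ with the $\M_i$-event $\{t_i(\cdot,\{V=v\})=0\}$. It therefore belongs to $\mathcal N_i=\mathcal N_j$. Each type of $j$ is concentrated on one set $\{V=v\}$, so $D\in\mathcal N_j=\mathcal N_i$.

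Let $s=t_i(\omega^*,\cdot)$, and let $F$ be the set of $\omega$ such that $t_i(\omega,\{V\le a\})=s(V\le a)$ for all rational $a$. Then $\omega^*\in F\in\M_i$, so $s(F\setminus D)=1$. For each $\omega\in F\setminus D$, the point $V(\omega)$ is an atom of the distribution of $V$ under $s$.
\end{proof}

Discreteness makes it possible to glue the priors of Theorem \ref{thm:type} into one. Let $T_j$ be the set of types of player $j$, where types of different players are regarded as distinct. The \emph{cell} of $s\in T_j$ is $[s]=\{\omega\colon t_j(\omega,\cdot)=s\}$. Since $t_j(\cdot,F)=1_F$ for $F\in\M_j$, every event in $\M_j$ is a union of cells.

We say that \emph{cells are measurable} if $[s]\in\M_j$ for all $j\in N$ and $s\in T_j$. This holds whenever $\A$ is countably generated, and it holds in Examples 8 and 9 of \citet{HP2025}. For a finite set $S$ of types of members of a group $I$, put
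\[
S_j=\bigcup_{s\in S\cap T_j}[s],\qquad\partial_IS=\bigcup_{j\in I}S_j\setminus\bigcap_{j\in I}S_j .
\]
So the boundary $\partial_IS$ is the event that some but not all members of $I$ have their type in $S$.

\begin{theorem}\label{thm:single}
Suppose that cells are measurable. Then beliefs are strongly consistent if and only if there is a measure $\mu\colon\A\to[0,\infty]$, a prior of every player in $N$, such that
\begin{itemize}
\item[(i)] $0<\mu([s])<\infty$ and $s=\mu(\cdot\mid[s])$ for every type $s$ of every player;
\item[(ii)] for every group $I$, every type $s$ of a member of $I$ and every $\varepsilon>0$, there is a finite set $S\ni s$ of types of members of $I$ with $\mu(\partial_IS)<\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
If: Let $f$ be a weakly acceptable bet in $I$, let $i\in I$ and $s\in T_i$, and let $S$ be as in (ii). By (i), and because $\sum_jf_j=0$,
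\[
0\le\mu([s])\int f_i\dd s\le\sum_{j\in I}\int_{S_j}f_j\dd\mu
=\int_{\partial_IS}\sum_{j\in I}1_{S_j}f_j\dd\mu\le\varepsilon\sum_{j\in I}\|f_j\|_\infty .
\]
Hence $\int f_i\dd s=0$, and $f$ is not acceptable.

\medskip
Only if: Let $s\in T_i$ and $u\in T_j$ with $i\ne j$. The event $[s]\cap[u]$ lies in $\mathcal N_i$ exactly when $s([u])=0$, and in $\mathcal N_j$ exactly when $u([s])=0$. By Proposition \ref{prop:discrete} these two numbers are both zero or both positive. In the latter case call $s$ and $u$ \emph{neighbours}.

The type $s$ has countably many neighbours in $T_j$. Removing their cells from $[s]$ leaves an event in $\mathcal N_j=\mathcal N_i$. Therefore
\begin{equation}\label{eq:atomic}
s=\sum_{u\in T_j}1_{[u]}s .
\end{equation}

For a group $I\ni i$, Theorem \ref{thm:type} gives an almost proper common prior $\nu=\nu^{I,s}$ of $I$ with $\nu([s])>0$. Each cell $[u]$ of a member $j$ of $I$ lies in one of the events $F_j^n$ of Definition \ref{def:ap}. So $\nu([u])<\infty$, and $1_{[u]}\nu=\nu([u])\,u$. For types $u,v$ of different members of $I$ we get
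\begin{equation}\label{eq:balance}
\nu([u])\,1_{[v]}u=1_{[u]\cap[v]}\,\nu=\nu([v])\,1_{[u]}v .
\end{equation}
Let $C=C^{I,s}$ be the countable set of types joined to $s$ by a path of neighbours that are all types of members of $I$. By \eqref{eq:balance}, $\nu([u])>0$ for $u\in C$, and $\nu([v])/\nu([u])=u([v])/v([u])$ for neighbours $u,v\in C$.

A closed path of neighbours involves finitely many players, so it lies in some $C^{I,s}$. Hence the ratios $u([v])/v([u])$ along it multiply to $1$. We can therefore choose weights $w(u)\in(0,\infty)$, for all types of all players, such that $w(v)/w(u)=u([v])/v([u])$ for all neighbours $u,v$.

Now $w(u)1_{[v]}u=w(v)1_{[u]}v$ for all $u\in T_i$ and $v\in T_j$ with $i\ne j$. For neighbours this is \eqref{eq:balance} applied to $\nu^{\{i,j\},u}$, and otherwise both sides vanish. Summing over $u$ and $v$ and using \eqref{eq:atomic}, we find that the measure
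\[
\mu=\sum_{u\in T_i}w(u)\,u
\]
does not depend on $i$. It is thus a prior of every player. Since $1_{[u]}\mu=w(u)u$, it satisfies (i).

For (ii), fix $I$, $i\in I$ and $s\in T_i$. Let $C=C^{I,s}$, and scale $\nu=\nu^{I,s}$ so that $\nu([s])=w(s)$. Then $\nu([u])=w(u)$ for all $u\in C$. Let $C_j$ be the union of the cells of the types in $C\cap T_j$. Then $1_{C_j}\mu=1_{C_j}\nu$, and \eqref{eq:atomic} gives $\mu(C_j\setminus C_k)=0$ for $j,k\in I$.

With $F_j^n$ as in Definition \ref{def:ap} for $\nu$, put $G_j^n=F_j^n\cap C_j$. Then
\[
\mu(G_j^n\setminus G_k^n)\le\nu(F_j^n\setminus F_k^n)\to0,
\]
and $[s]\subseteq G_i^n$ for large $n$. Each $G_j^n$ is a countable union of cells and has finite mass. So it contains a finite union of cells $S_j$ with $\mu(G_j^n\setminus S_j)$ as small as we like, and we may take $[s]\subseteq S_i$. For the corresponding set of types $S$,
\[
\partial_IS\subseteq\bigcup_{j,k\in I}\big((G_j^n\setminus G_k^n)\cup(G_k^n\setminus S_k)\big),
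\]
which proves (ii).
\end{proof}

If each player has finitely many types, then (ii) is automatic, since $S$ may consist of all types of the members of $I$. In that case $\mu$ is finite and we recover the theorem of \citet{Morris1994}. If some player has uncountably many types, then (i) prevents $\mu$ from being $\sigma$-finite.

\section{Examples}\label{sec:ex}

In all three examples the players are Anne and Ben. The first applies Theorem \ref{thm:single} to the pair of spaces that led \citet{HP2025} to give up common priors. Chains of this kind were studied by \citet{Feinberg2000} and \citet{LehrerSamet2014}.

\begin{example}\label{ex:chain}
Let $\Omega=\N$ and fix weights $a_k>0$. Anne's cells are $\{0\},\{1,2\},\{3,4\},\dots$ and Ben's are $\{0,1\},\{2,3\},\dots$. On each cell, beliefs are proportional to the weights.

The measures satisfying (i) are the positive multiples of $\sum_ka_k\delta_k$. Every nonempty finite set of types has a nonempty boundary, and the types whose cells lie in $\{0,\dots,k\}$ have boundary $\{k\}$. So beliefs are strongly consistent if and only if $\inf_ka_k=0$.

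Examples 8 and 9 of \citet{HP2025} each consist of a continuum of copies of such a chain, and the same reasoning applies copy by copy. In the first, the weights never increase and are halved infinitely often, so beliefs are strongly consistent. In the second the weights are constant, so they are not. The common probability prior shared by the two spaces gives every copy mass zero, which is why it cannot distinguish them.
\end{example}

The next example shows how the question about a single type differs from the question about a prior, and why we keep to the countably additive model.

\begin{example}\label{ex:indep}
Let $K=\{0,1\}^\N$ with the fair-coin measure $\gamma$, and let $\Omega=K\times K$ with its Borel sets. Anne knows the first coordinate and Ben the second. Each believes that the other coordinate has law $\gamma$.

Here $p=\gamma\otimes\gamma$ is a common probability prior, so it falls under the first alternative of Theorem \ref{thm:prior}. Yet every single type gains from an acceptable bet, namely a bet on its own cell. Beliefs are not strongly consistent, in line with Proposition \ref{prop:discrete}.

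Now keep only the clopen events. This gives a type space in the charge model of \citet[Supplement]{HP2025}, in which bets are continuous functions. For a weakly acceptable bet, $E_jf_j$ is continuous and vanishes $p$-almost everywhere, hence everywhere. There is then no acceptable bet, although beliefs about the other player are atomless. So in the charge model strong consistency does not force discreteness.
\end{example}

The last example shows that the mixture in Theorem \ref{thm:prior} cannot be replaced by one $\sigma$-finite common prior. It rests on the standard fact that the increments of a random walk are not a coboundary.

\begin{example}\label{ex:walk}
For $x\in\{-1,1\}^\Z$ define $W_0(x)=0$ and $W_{n+1}(x)-W_n(x)=x_n$ for $n\in\Z$. Let $K$ be the set of $x$ with $\liminf W_n(x)=-\infty$ both as $n\to\infty$ and as $n\to-\infty$. It is a Borel set of full fair-coin measure $\gamma$. It is invariant under the shift $(\sigma x)_n=x_{n+1}$ and contains no periodic point.

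Let $\Omega=K\times\{0,1\}$ with its Borel sets. Anne's cells are the pairs $\{(x,0),(x,1)\}$, with equal odds. Ben's are the pairs $\{(x,1),(\sigma x,0)\}$, with odds $1:2^{x_0}$. The knowledge $\sigma$-fields consist of the Borel unions of cells. For $x\in K$, the measure
\[
\mu_x=\sum_{n\in\Z}2^{W_n(x)}\big(\delta_{(\sigma^nx,0)}+\delta_{(\sigma^nx,1)}\big)
\]
is a prior of both players.

To see that $\mu_x$ is almost proper, choose integers $a_k\downarrow-\infty$ and $b_k\uparrow\infty$, with $a_k<b_k$, along which $W_n(x)\to-\infty$. Let Anne's $k$-th event consist of the states $(\sigma^nx,0)$ and $(\sigma^nx,1)$ with $a_k\le n\le b_k$, together with all states off the orbit of $x$. Let Ben's be the same event without $(\sigma^{a_k}x,0)$ and $(\sigma^{b_k}x,1)$. The difference has mass $2^{W_{a_k}(x)}+2^{W_{b_k}(x)}\to0$. Every type is a conditional of some $\mu_x$, so by Theorem \ref{thm:type} there is no acceptable bet.

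Let $p$ be the product of $\gamma$ and the uniform distribution on $\{0,1\}$. It is a prior of Anne. Suppose that $p\ll\mu$ for a $\sigma$-finite prior $\mu$ of both players. Anne's beliefs force $\mu(A\times\{0\})=\mu(A\times\{1\})$; call this number $\nu(A)$. Ben's beliefs force $\nu(\sigma A)=\int_A2^{x_0}\dd\nu$.

Let $h$ be the density of the absolutely continuous part of $\nu$ with respect to $\gamma$. Since $\gamma\ll\nu$, we have $0<h<\infty$ $\gamma$-almost everywhere. Since $\sigma$ preserves $\gamma$, we have $h(\sigma x)=2^{x_0}h(x)$ $\gamma$-almost everywhere. Thus $W_n=\log_2(h\circ\sigma^n)-\log_2h$ is bounded in probability, which contradicts the central limit theorem.
\end{example}

\section{Conclusions}

Common probability priors do not determine whether beliefs are strongly consistent, as \citet{HP2025} showed. When beliefs are countably additive, almost proper common priors do, in every measurable type space and type by type. In standard Borel spaces they also determine which probability priors can gain from an acceptable bet. What has to be relaxed in passing from finite to infinite spaces is therefore the finiteness of the prior's mass. Exact agreement between the players on a countably additive prior can be kept.

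We have not settled whether Theorem \ref{thm:prior} has an analogue beyond standard Borel spaces, nor whether the bet in Corollary \ref{cor:agree} can be made agreeable at every state.

\appendix

\section{Notions and Notations}\label{app:not}

We let $\N=\{0,1,\dots\}$. For a finite signed measure $\xi$, $|\xi|$ is its variation and $\|\xi\|$ the total mass of $|\xi|$. The measure with density $h$ with respect to $\nu$ is written $h\nu$. Thus $1_B\nu$ is the restriction of $\nu$ to $B$.

Since $t_j(\cdot,F)=1_F$ for $F\in\M_j$, we have $E_j(hf)=hE_jf$ whenever $h$ is $\M_j$-measurable and $h,f$ are both bounded or both non-negative. In particular $E_jE_j=E_j$. For a measure $\nu$ put $\nu E_j(A)=\int t_j(\cdot,A)\dd\nu$. The priors of $j$ are the measures with $\nu E_j=\nu$, and they satisfy $\int f\dd\nu=\int E_jf\dd\nu$ for $f\ge0$. Every measure of the form $\nu E_j$ is a prior of $j$, and this includes her types. Sums, increasing limits and total variation limits of priors of $j$ are priors of $j$.

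\begin{lemma}\label{lem:priors}
Let $\nu$ be a prior of $j$, and let $q,q'$ be finite priors of $j$.
\begin{itemize}
\item[(a)] If $h\ge0$ is $\M_j$-measurable, then $h\nu$ is a prior of $j$.
\item[(b)] If $\nu$ is $\sigma$-finite on $\M_j$, then $q=h\nu+1_Dq$ for some $\M_j$-measurable $h\colon\Omega\to[0,\infty)$ and some $D\in\M_j$ with $\nu(D)=0$. If $q\le\nu$, one can take $D=\emptyset$ and $h\le1$.
\item[(c)] For $A\in\A$ and $\delta>0$, we have $|q-q'|(\{t_j(\cdot,A)\ge\delta\})\le\delta^{-1}|q-q'|(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\int hE_j1_A\dd\nu=\int E_j(h1_A)\dd\nu=\int_Ah\dd\nu$.

(b) The Lebesgue decomposition on $\M_j$ gives $h$ and $D$ for which the identity holds on $\M_j$. By (a) both sides are priors of $j$, and a prior of $j$ is determined by its restriction to $\M_j$.

(c) By (b), $q-q'=h(q+q')$ for some $\M_j$-measurable $h$. So $|q-q'|=|h|(q+q')$ is a prior of $j$, that is, $|q-q'|(A)=\int t_j(\cdot,A)\dd|q-q'|$. Now apply Markov's inequality.
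\end{proof}

Theorem \ref{thm:prior} uses the disintegration theorem \citep[17.35]{Kechris1995} in the following form. Let $q$ be a finite measure on a standard Borel space $(\Omega,\A)$, let $Y$ be a measurable map into a standard Borel space $\mathcal Y$, and let $\lambda$ be a finite measure on $\mathcal Y$ with $q\circ Y^{-1}\ll\lambda$. Then there is a kernel of finite measures $(q^y)$, unique $\lambda$-almost everywhere, such that
\[
q(A\cap\{Y\in H\})=\int_Hq^y(A)\,\lambda(\mathrm{d}y)
\]
for all $A\in\A$ and all Borel $H\subseteq\mathcal Y$. For $\lambda$-almost every $y$, the measure $q^y$ is concentrated on $\{Y=y\}$. One obtains $q^y$ by multiplying the conditional probability given $Y=y$ by the density of $q\circ Y^{-1}$.

If $(\xi^y)$ is the difference of two such kernels and $\Xi=\lambda(\mathrm{d}y)\,\xi^y(\mathrm{d}\omega)$, then
\begin{equation}\label{eq:kernel}
\int\|\xi^y\|\,\lambda(\mathrm{d}y)\le\|\Xi\| .
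\end{equation}
Indeed, for a finite measurable partition $\mathcal P$ of $\Omega$, the number $\int\sum_{A\in\mathcal P}|\xi^y(A)|\,\lambda(\mathrm{d}y)$ is the $\Xi$-integral of $\sum_{A\in\mathcal P}1_A(\omega)\operatorname{sgn}\xi^y(A)$, so it is at most $\|\Xi\|$. Along a refining sequence of finite partitions generating $\A$, the sums $\sum_{A\in\mathcal P}|\xi^y(A)|$ increase to $\|\xi^y\|$.

\section{Separation}\label{app:sep}

The following lemma turns the absence of a bet into priors that are close in total variation. Bounded measurable functions do not in general make up the norm dual of the space of measures, so we separate inside a suitable $L^1$ space and then repair the resulting bet on a null set.

\begin{lemma}\label{lem:sep}
In an arbitrary type space, let $I$ be a group, $i\in I$, and $p$ a probability prior of $i$. Suppose that no acceptable bet $f$ in $I$ has $\int f_i\dd p>0$. Let $\varepsilon_1,\varepsilon_2,\dots$ be positive numbers. Then each $j\in I$ has finite priors $q_j^0\le q_j^1\le\cdots$ such that $q_i^0=p$ and
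\[
\sum_{j\in I}\|q_j^n-q_i^n\|\le\varepsilon_n\qquad(n\ge1).
\]
\end{lemma}

\begin{proof}
We may assume $|I|\ge2$. Since $\int f_i\dd p=\int E_if_i\dd p$, the hypothesis says that $\int f_i\dd p=0$ for every weakly acceptable bet $f$ in $I$.

\medskip
\emph{Step 1: a reference measure.}
Let $\mathcal G$ be the convex cone of the functions $g=\sum_jE_jf_j$, where $f$ is a weakly acceptable bet in $I$. Given such $f$ and $g$, and $k\in I$, put
\[
f'_j=f_j-E_jf_j\quad(j\ne k),\qquad f'_k=f_k-E_kf_k+g .
\]
This is a bet with $E_jf'_j=0$ for $j\ne k$ and $E_kf'_k=E_kg\ge0$. Hence $E_kg\in\mathcal G$. Taking $k=i$ also shows that $\int g\dd p=\int f'_i\dd p=0$.

Let $P=|I|^{-1}\sum_{j\in I}E_j$ and $m=\sum_{l\ge0}2^{-l}pP^l$. Then $m$ is finite, $p\le m$, and $mE_j\le|I|\,mP\le2|I|\,m$ for $j\in I$. Since $P\mathcal G\subseteq\mathcal G$, every $g\in\mathcal G$ has $\int g\dd m=0$. Therefore
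\begin{equation}\label{eq:fair}
E_jf_j=0\ \text{ $m$-a.e., for all $j\in I$ and all weakly acceptable $f$ in $I$.}
\end{equation}

\medskip
\emph{Step 2: repairing a bet.}
Let $f$ be a bet in $I$ with $E_jf_j\ge0$ $m$-almost everywhere for all $j\in I$. We claim that $f$ coincides $m$-almost everywhere with a weakly acceptable bet. Define
\[
D_j^0=\{E_jf_j<0\},\qquad D^l=\bigcup_{j\in I}D_j^l,\qquad D_j^{l+1}=\{t_j(\cdot,D^l)>0\}.
\]
All these events are $m$-null, by induction, because $mE_j\ll m$. Let $D_j=\bigcup_lD_j^l\in\M_j$ and $D=\bigcup_{j\in I}D_j$, and call the bet off on $D$ by setting $f'_j=1_{\Omega\setminus D}f_j$.

If $\omega\in D_j$, then $t_j(\omega,D)=1$, so $E_jf'_j(\omega)=0$. If $\omega\notin D_j$, then $t_j(\omega,D)=0$, so $E_jf'_j(\omega)=E_jf_j(\omega)\ge0$. This proves the claim.

\medskip
\emph{Step 3: separation.}
Let $K_j\subseteq L^1(m)$ be the convex cone of finite priors of $j$ that are absolutely continuous with respect to $m$. Put $q_i^0=p$ and $q_j^0=0$ for $j\ne i$. Suppose that $q_j^{n-1}\in K_j$ have been chosen. To find $q_j^n\in K_j$, it suffices to show that $0$ lies in the norm closure of the convex set
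\[
\big\{(q_j-q_i)_{j\in I\setminus\{i\}}\colon q_j\in q_j^{n-1}+K_j\text{ for all }j\in I\big\}\subseteq L^1(m)^{I\setminus\{i\}} .
\]
Suppose not. By the Hahn--Banach theorem there are $c>0$ and bounded measurable functions $f_j$, $j\ne i$, such that, with $f_i=-\sum_{j\ne i}f_j$,
\[
\sum_{j\in I}\int f_j\dd q_j\ge c\qquad\text{whenever }q_j\in q_j^{n-1}+K_j\text{ for all }j\in I .
\]
As $K_j$ is a cone, $\int f_j\dd r\ge0$ for all $r\in K_j$. Take $r=(1_Fm)E_j$ with $F=\{E_jf_j<0\}$. This gives $\int_FE_jf_j\dd m\ge0$, so $m(F)=0$.

By Step 2, $f$ coincides $m$-almost everywhere with a weakly acceptable bet $f'$. Since $q_j^{n-1}\ll m$, \eqref{eq:fair} yields
\[
c\le\sum_{j\in I}\int f'_j\dd q_j^{n-1}=\sum_{j\in I}\int E_jf'_j\dd q_j^{n-1}=0,
\]
a contradiction.
\end{proof}

\section{Passage to the Limit}\label{app:lim}

The last lemma says that if approximate common priors converge on one event, then the convergence spreads far enough to produce an exact common prior.

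\begin{lemma}\label{lem:limit}
In an arbitrary type space, let $I$ be a group and $i\in I$. For each $j\in I$, let $(q_j^n)_n$ be finite priors of $j$ with $\|q_j^n-q_i^n\|\to0$. Suppose that for some $B\in\A$ the measures $1_Bq_i^n$ converge in total variation to a measure $\beta\ne0$. Then $I$ has an almost proper common prior $\mu$ with $1_B\mu=\beta$.
\end{lemma}

\begin{proof}
Call $A\in\A$ \emph{stable} if $(1_Aq_i^n)_n$ converges in total variation. In that case $(1_Aq_j^n)_n$ has the same limit for every $j\in I$. Finite unions and measurable subsets of stable events are stable. By Lemma \ref{lem:priors}(c) and the Cauchy criterion, if $A$ is stable then so is $\{t_j(\cdot,A)\ge\delta\}$, for $j\in I$ and $\delta>0$. Hence the following events are all stable:
\[
A_0=B,\qquad D_j^k=\Big\{t_j(\cdot,A_k)\ge\frac1{k+1}\Big\},\qquad A_{k+1}=A_k\cup\bigcup_{j\in I}D_j^k .
\]
Let $\mu_k=\lim_n1_{A_k}q_i^n$. Since $1_{A_k}\mu_{k+1}=\mu_k$, the increasing limit $\mu$ of the $\mu_k$ is a measure concentrated on $\bigcup_kA_k$, with $1_{A_k}\mu=\mu_k$. In particular $1_B\mu=\beta$.

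\medskip
We show that $\mu$ is a prior of each $j\in I$. The events $D_j^k\in\M_j$ increase with $k$ to
\[
D_j=\{\omega\colon t_j(\omega,A_k)>0\text{ for some }k\}.
\]
For all $n$ and $k$,
\[
q_j^n(A_k\setminus D_j)=\int_{\Omega\setminus D_j}t_j(\cdot,A_k)\dd q_j^n=0,
\]
so $\mu(\Omega\setminus D_j)=0$. As $D_j^k\subseteq A_{k+1}$, the measure $1_{D_j^k}\mu=\lim_n1_{D_j^k}q_j^n$ is a finite prior of $j$, by Lemma \ref{lem:priors}(a). Letting $k\to\infty$, we conclude that $\mu$ is a prior of $j$ and is $\sigma$-finite on $\M_j$.

\medskip
It remains to show that $\mu$ is almost proper. By Lemma \ref{lem:priors}(b), $q_j^n$ is the sum of $h_j^n\mu$ and a measure carried by a $\mu$-null event, where $h_j^n\ge0$ is $\M_j$-measurable and $\mu$-integrable. Discarding these null events, we obtain, as $n\to\infty$,
\begin{align*}
\int|h_j^n-h_i^n|\dd\mu&\le\|q_j^n-q_i^n\|\to0,\\
\int_{A_k}|h_j^n-1|\dd\mu&\le\|1_{A_k}q_j^n-\mu_k\|\to0\qquad\text{for each }k .
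\end{align*}
After passing to a subsequence, we may assume that $h_j^n\to1$ $\mu$-almost everywhere for every $j\in I$, and that
\[
\int_0^\infty\sum_n\sum_{j\in I}\mu\big(\{h_j^n>\theta\}\triangle\{h_i^n>\theta\}\big)\dd\theta
=\sum_n\sum_{j\in I}\int|h_j^n-h_i^n|\dd\mu<\infty .
\]
Fix $\theta\in(0,1)$ at which the integrand on the left is finite, and put
\[
G_j^n=\bigcap_{l\ge n}\{h_j^l>\theta\}\in\M_j .
\]
These events increase with $n$. They have finite mass because $h_j^n$ is integrable, and their union has a $\mu$-null complement because $h_j^n\to1$ almost everywhere. Moreover,
\[
\mu(G_j^n\triangle G_i^n)\le\sum_{l\ge n}\mu\big(\{h_j^l>\theta\}\triangle\{h_i^l>\theta\}\big)\to0 .
\]
The events $F_j^n=G_j^n\cup(\Omega\setminus\bigcup_lG_j^l)$ therefore meet the requirements of Definition \ref{def:ap}.
\end{proof}

\end{document}
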